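# Conformalization of Tuned Sparse Generalized Linear Models: One Parameter Is Free, Two Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods compute the full conformal prediction set of a sparse generalized linear model at a fixed regularization parameter. In practice this parameter is first tuned on the training data, which breaks the symmetry behind the coverage guarantee. We determine the worst-case cost of this practice for convex losses and penalties, assuming only independent, identically distributed data and bounded prediction risk. If one parameter is tuned by an arbitrary rule over a range of bounded ratio, the conformal set remains asymptotically valid in every dimension, provided its threshold is raised by a margin of larger order than $n^{-1/4}$. This order cannot be improved, even for the Lasso tuned by leave-one-out cross-validation. With two parameters the conclusion is false: the cross-validated elastic net can have coverage arbitrarily close to zero despite a margin that does not vanish. For a choice among $K$ convex models, the critical margin is of order $\sqrt{K/n}$.

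## 1. Introduction

A prediction is of limited use without a statement of its uncertainty. Given observations $\mathcal D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ and a new input $x_{n+1}$, we would like a set that contains $y_{n+1}$ with probability $1-\alpha$.

Full conformal prediction (Vovk et al., 2005) builds such a set without holding out data. For each candidate label $z$, a model with regularization parameter $\lambda$ is fitted on $\mathcal D_n\cup\{(x_{n+1},z)\}$. Each point receives a score $E_i(z,\lambda)$, such as its absolute residual. Writing $Q_{1-\alpha}(z,\lambda)$ for the empirical $(1-\alpha)$-quantile of the $n+1$ scores, define

$$
\Gamma_\varepsilon(\lambda)=\{z:\ E_{n+1}(z,\lambda)\le Q_{1-\alpha}(z,\lambda)+\varepsilon\}.\tag{1}
$$

We call $\varepsilon$ the *margin*. The usual conformal set is $\Gamma_0(\lambda)$. Its coverage is at least $1-\alpha$ when $\lambda$ is fixed before the data are seen.

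The set (1) can be computed by following the fitted model as $z$ varies. Lei (2019) did this for the Lasso, and Guha, Ndiaye and Huo (2023) developed a predictor-corrector method for sparse models with non-quadratic losses. Their last appendix observes that the same continuation can be run in either $z$ or $\lambda$. Applications need both: one follows the path in $\lambda$ to select $\hat\lambda(\mathcal D_n)$, and then follows the path in $z$ at $\hat\lambda$.

The conformal guarantee does not apply to the resulting set, because the training points helped choose $\hat\lambda$ and the test point did not. Symmetry can be restored by repeating the tuning for every candidate $z$, but this forfeits the savings of the homotopy. Hatstatt et al. (2026), for example, freeze $\hat\lambda$, note the loss of the guarantee, and observe nearly nominal coverage. We ask when this shortcut is justified.

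**Contributions.** We identify the critical margin for three kinds of search. A margin of larger order restores coverage asymptotically, for every tuning rule. A small constant multiple of the critical margin can leave coverage arbitrarily close to zero.

| Search space | Critical margin |
|---|---|
| $K$ convex models, with $1\ll K\ll n$ | $\sqrt{K/n}$ |
| One regularization path, with $\lambda_{\max}/\lambda_{\min}$ bounded | $n^{-1/4}$ |
| The two parameters of the elastic net | Does not vanish |

The upper bounds (Theorem 1) are finite-sample and control coverage conditionally on the training data. They require no model for the labels, no sparsity of the truth and no eigenvalue condition. The margin can be dropped when the test score has a bounded density (Corollary 1).

The lower bounds (Theorem 2) are attained by the ordinary Lasso and elastic net, tuned by leave-one-out cross-validation. The failure with two parameters depends on the $\ell_1$ term: for ridge regression, any fixed number of group penalties can be tuned (Proposition 1).

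**Related Works.** The closest result is due to Gibbs and Candès (2025). They show that tuning on the training set is asymptotically harmless for $\ell_2$-regularized regression. Their setting is a linear model with dimension proportional to $n$ and covariates that are rescaled vectors of independent entries. They treat the Lasso heuristically.

For a fixed algorithm, Liang and Barber (2023) and Amann (2025) derive training-conditional coverage from stability. We follow them in using a margin or a density assumption. For split conformal prediction, choosing among $K$ models on the calibration data costs coverage of order $\sqrt{\log K/n}$ (Yang and Kuchibhotla, 2025), and Liang, Zhu and Barber (2024) remove this cost by symmetrizing the choice. Our results show that full conformal prediction tolerates exponentially fewer candidates.

Our second-moment calculation follows the leave-two-out arguments of Rogers and Wagner (1978) and Kale et al. (2011). Our path estimate is related to the square-root complexity of approximate regularization paths (Mairal and Yu, 2012). The lower bound borrows the modular-sum device of Bian and Barber (2023), who used it to build an artificial algorithm with poor conditional coverage. Memorizing a sample with exponentially many coordinates is an idea from stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016).

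**Notation.** We write $[n]=\{1,\dots,n\}$ and $N=n+1$. The observations are i.i.d. in $\mathbb R^p\times\mathbb R$. The empirical $\gamma$-quantile of $m$ numbers is the $\lceil\gamma m\rceil$-th smallest. A *tuning rule* is any measurable function of $\mathcal D_n$. The conditional miscoverage is

$$
\operatorname{err}_\varepsilon(\lambda)=\mathbb P\big(y_{n+1}\notin\Gamma_\varepsilon(\lambda)\mid\mathcal D_n\big).
$$

All proofs are in the appendices.

## 2. Sparse Generalized Linear Models

For a finite set $S$ of observations, let

$$
\hat\beta_S(\lambda)\in\arg\min_{\beta\in\mathbb R^p}\ \sum_{i\in S}\ell(y_i,x_i^\top\beta)+\Omega_0(\beta)+\lambda\Omega(\beta).\tag{2}
$$

The loss $\ell(y,u)$ is nonnegative, and is convex and differentiable in $u$, with derivative $\ell'$. The penalties $\Omega_0$ and $\Omega$ are finite, convex, nonnegative and zero at the origin. We assume that minimizers exist and fix a measurable choice.

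The main example is $\Omega=\|\cdot\|_1$ with $\Omega_0=0$. The term $\Omega_0$ allows an additional penalty that is not tuned.

Given a score function $s$, write $E_i(S,\lambda)=s(y_i,x_i^\top\hat\beta_S(\lambda))$ for $i\in S$.

### 2.1 Assumptions and Properties

The set $\Gamma_0$ is unchanged by a strictly increasing transformation of the score. Our first assumption fixes the scale on which the margin is measured.

**Assumption 1.** For all $y,u,u'$,

$$
\big(s(y,u)-s(y,u')\big)^2\le\big(\ell'(y,u)-\ell'(y,u')\big)(u-u').
$$

Suppose that $\ell(y,u)=\phi(r)$ with $r=y-u$, where $\phi'$ is locally absolutely continuous and $\phi''>0$ almost everywhere. By the Cauchy–Schwarz inequality, Assumption 1 holds for

$$
s=\int_0^{|r|}\sqrt{\min\{\phi''(v),\phi''(-v)\}}\,dv .
$$

This score is strictly increasing in $|r|$, so it gives the same $\Gamma_0$ as the absolute residual. For the three loss families of Guha et al. (2023), it takes the following forms.

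| Loss | $\phi(r)$ | Score |
|---|---|---|
| Quadratic | $r^2/2$ | $\lvert r\rvert$ |
| Power, $q>1$ | $\lvert r\rvert^q$ | $2\sqrt{1-1/q}\,\lvert r\rvert^{q/2}$ |
| Linex | $e^{\gamma r}-\gamma r-1$ | $2(1-e^{-\lvert\gamma r\rvert/2})$ |

If $\ell'$ is $\nu$-Lipschitz in $u$, one may also take $s=|\ell'|/\sqrt\nu$. This covers logistic regression with its usual residual score.

**Assumption 2.** There is $R<\infty$ such that $\mathbb E\,\ell(y_1,0)\le R$ and, for each fixed $\lambda$ in the search range,

$$
\mathbb E\,\ell\big(y_{n+2},x_{n+2}^\top\hat\beta_{[n+1]}(\lambda)\big)\le R .
$$

The fitted models need not be consistent. Their coefficients may even change completely when an observation is removed. Their in-sample scores are nevertheless constrained.

**Lemma 1.** Under Assumption 1, the scores do not depend on the choice of minimizer in (2). Moreover, for every $j\in S$,

$$
\sum_{i\in S\setminus j}\big(E_i(S,\lambda)-E_i(S\setminus j,\lambda)\big)^2\le \ell\big(y_j,x_j^\top\hat\beta_{S\setminus j}(\lambda)\big).
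$$

## 3. Variation of the Solution Path

The path $\lambda\mapsto\hat\beta_S(\lambda)$ can have exponentially many kinks (Mairal and Yu, 2012), so we cannot treat its pieces separately. We instead bound the total squared movement of the scores.

**Lemma 2.** Under Assumption 1, let $\lambda_k=\lambda_0e^{kw}$ for $0\le k\le m$, where $\lambda_0,w>0$. Then

$$
\sum_{k=1}^m\sum_{i\in S}\big(E_i(S,\lambda_k)-E_i(S,\lambda_{k-1})\big)^2\le(e^w-1)\sum_{i\in S}\ell(y_i,0).
$$

In particular, the scores are continuous in $\lambda>0$.

Informally, a path of bounded logarithmic length contains about $\sqrt n$ distinguishable models. With $m\asymp\sqrt n$ steps, an average step moves the entire score vector by a constant in Euclidean norm.

## 4. Conformal Prediction along the Path

Ranks are discontinuous, so we analyze a continuous version of the conformal decision. For $\varepsilon>0$, define

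$$
a_i(S,\lambda)=\operatorname{clip}_{[0,1]}\Big(\frac{E_i(S,\lambda)-\vartheta}{\varepsilon}\Big),\qquad\text{with }\vartheta\text{ chosen so that }\sum_{i\in S}a_i=\alpha|S|.\tag{3}
$$

**Lemma 3.** The vector $a$ is uniquely defined and is a $1/\varepsilon$-Lipschitz function of the score vector in Euclidean norm. Furthermore,

$$
\mathbf 1\{y_{n+1}\notin\Gamma_\varepsilon(\lambda)\}\le a_N([N],\lambda)\le\mathbf 1\{y_{n+1}\notin\Gamma_{-\varepsilon}(\lambda)\}.
$$

It therefore suffices to control

$$
T(\lambda)=\mathbb E\big[a_N([N],\lambda)\mid\mathcal D_n\big]-\alpha .
$$

The sum constraint in (3) makes the terms that are linear in the effect of deleting an observation cancel, up to order $1/n$.

**Lemma 4.** Under Assumptions 1 and 2, for fixed $\lambda$ and $0<\varepsilon\le\sqrt R$,

$$
\mathbb E\,T(\lambda)^2\le\frac{3R}{n\varepsilon^2}.
$$

A fixed model is thus badly calibrated with probability $O(1/n)$. A search over $\sqrt n$ distinguishable models is unlikely to find such a failure. A search over two parameters may see $n$ distinguishable models, and so may find one. The next section makes both statements precise.

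## 5. Theoretical Analysis

### 5.1 Tuning One Parameter

**Theorem 1.** Consider $K$ paths of the form (2), possibly with different losses, scores and penalties. On each path, let $\lambda$ range over a deterministic interval with $\log(\lambda_{\max}/\lambda_{\min})\le\Lambda$. Suppose that Assumptions 1 and 2 hold, and let $0<\varepsilon\le\sqrt R$.

There is a nonnegative function $\xi$ of $\mathcal D_n$ with

$$
\mathbb E\,\xi^2\le\frac{4KR}{\varepsilon^2}\Big(\frac1n+\sqrt{\frac\Lambda n}\Big)
$$

such that, simultaneously for every model on these paths,

$$
\operatorname{err}_\varepsilon(\lambda)\le\alpha+\xi\qquad\text{and}\qquad\operatorname{err}_{-\varepsilon}(\lambda)\ge\alpha-\xi .
$$

For one path and $\Lambda\ge1$, every tuning rule consequently satisfies

$$
\mathbb P\big(y_{n+1}\in\Gamma_\varepsilon(\hat\lambda)\big)\ge1-\alpha-\frac{3\sqrt R}{\varepsilon}\Big(\frac\Lambda n\Big)^{1/4}.\tag{4}
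$$

The range can be very wide. If $R$ is bounded, a vanishing margin suffices whenever $\lambda_{\max}/\lambda_{\min}=e^{o(n)}$.

Taking $\Lambda=0$ covers any list of $K$ convex models, with a coverage loss of at most

$$
\frac{2\sqrt R}{\varepsilon}\sqrt{\frac Kn}.\tag{5}
$$

These bounds also apply to approximate homotopies. If every score is computed to accuracy $\eta$, the computed set with margin $\varepsilon+2\eta$ contains $\Gamma_\varepsilon$.

Under a density condition, the unmodified conformal set is asymptotically calibrated.

**Corollary 1.** In Theorem 1, take $K=1$ and $\Lambda\ge1$. Let $\hat\lambda$ be a tuning rule with $\mathbb E\,\ell(y_N,x_N^\top\hat\beta_{[n]}(\hat\lambda))\le R$. Suppose that, given $\mathcal D_n$, the score $E_N([N],\hat\lambda)$ has a density bounded by $M$. Then

$$
\mathbb E\,\big|\operatorname{err}_0(\hat\lambda)-\alpha\big|\le C(\alpha,R,M)\,(\Lambda/n)^{1/8}.
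$$

For example, take the quadratic loss and a total penalty that is $\rho$-strongly convex throughout the range. If the density of $y$ given $x$ is at most $M_0$, the condition holds with $M=2M_0(1+\mathbb E\|x\|_2^2/\rho)$.

### 5.2 Sharpness and the Failure with Two Parameters

We now consider the absolute residual score and the objective

$$
\frac12\sum_{i\in S}(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1+\frac\rho2\|\beta\|_2^2.\tag{6}
$$

Let $d$ be the number of tuned parameters. Thus $d=1$ is the Lasso, with $\rho=0$, and $d=2$ is the elastic net. Leave-one-out cross-validation selects the grid point minimizing $\sum_{j\le n}(y_j-x_j^\top\hat\beta_{[n]\setminus j})^2$.

**Theorem 2.** For every $\delta\in(0,1)$ there are constants $c_1,c_2,C>0$ with the following property. Let $\alpha\in(0,1)$, let $d\in\{1,2\}$, and let $K$ be an integer with

$$
\frac8{\alpha\delta}\le K\le c_1n^{d/2}.
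$$

Set $\varepsilon=c_2\sqrt{K/n}$. There are a data distribution and a deterministic grid of $K$ parameter values such that:

1. $\|x\|_\infty\le C$ and $|y|\le4$. Given $x$, the label is uniform on an interval of length $2\varepsilon$.
2. Every grid point has $\lambda\in[3n/2,5n/2]$. Assumption 2 holds with $R=C$ throughout this interval, for every $\rho\ge0$.
3. At the grid point selected by leave-one-out cross-validation,
$$
\mathbb P(y_{n+1}\in\Gamma_\varepsilon)\le\delta .
$$

For $d=1$ and $K\asymp\sqrt n$, the margin is of order $n^{-1/4}$, matching (4). For $d=2$, the theorem matches (5) up to $K\asymp n$. At that endpoint, the margin stays bounded away from zero and the labels have a uniformly bounded density. The failure is therefore not caused by ties.

A grid of constant size already makes the unmodified conformal Lasso fail. Some margin or continuity condition is thus necessary in Section 5.1.

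In the construction, each grid point tests a guess for a modular sum of the training sample. Cross-validation finds the correct guess. Once the test point is added, the fitted model uses that guess to identify a small group containing the test point, and raises the residuals of that group.

Ridge penalties do not permit this behavior.

**Proposition 1.** Take the quadratic loss and the penalty $\frac12\sum_{k=1}^d\lambda_k\|\beta_{G_k}\|_2^2$, where the groups $G_k$ partition the features. Let $(\log\lambda_k)_{k\le d}$ range over a cube of side $\Lambda$ on which Assumption 2 holds. For fixed $d,\Lambda,R$ and $\varepsilon>0$, every sequence of tuning rules satisfies

$$
\liminf_{n\to\infty}\ \mathbb P\big(y_{n+1}\in\Gamma_\varepsilon(\hat\lambda)\big)\ge1-\alpha .
$$

The distribution and the dimension may change with $n$.

## 6. Conclusion

One can tune a sparse generalized linear model along its regularization path and then conformalize it at the selected value, at an asymptotically vanishing cost in any dimension. The same holds for any grid of $o(n)$ convex models. A finer search over two parameters can destroy coverage, even when it uses cross-validation.

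Several questions remain. Our lower bound uses $\log p=O(n\log n)$, and we do not know whether it holds in polynomial dimension or for cross-validation with a fixed number of folds. We do not claim that the exponent in Corollary 1 or the dependence on $\Lambda$ is optimal. The upper bounds do not cover least absolute deviations or tuning rules that depend on $x_{n+1}$.

## A. Proofs for Properties of the Solution Path

Write $\ell_i(u)=\ell(y_i,u)$ and $P_\lambda=\Omega_0+\lambda\Omega$. Let $\beta$ minimize (2), let $\beta'$ be arbitrary, and put $u_i=x_i^\top\beta$ and $u_i'=x_i^\top\beta'$. The first-order optimality condition gives

$$
\sum_{i\in S}\ell_i'(u_i)(u_i'-u_i)+P_\lambda(\beta')-P_\lambda(\beta)\ge0.\tag{7}
$$

Set $B_i=(\ell_i'(u_i)-\ell_i'(u_i'))(u_i-u_i')$. By Assumption 1, $B_i$ bounds the squared difference between the two scores of observation $i$.

### A.1 Proof of Lemma 1

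If $\beta$ and $\beta'$ minimize the same objective, adding their two versions of (7) gives $\sum_iB_i\le0$. Their scores therefore agree. In particular, permuting the observations permutes the scores.

Now let $\beta$ be fitted on $S$ and $\beta'$ on $S\setminus j$. Adding the two versions of (7) and using convexity gives

$$
\sum_{i\ne j}B_i\le\ell_j'(u_j)(u_j'-u_j)\le\ell_j(u_j')-\ell_j(u_j)\le\ell_j(u_j').\qquad\square
$$

### A.2 Proof of Lemma 2

Let $\beta$ and $\beta'$ be fitted on $S$ at $\lambda<\lambda'$, respectively. Define $L(\beta)=\sum_{i\in S}\ell_i(x_i^\top\beta)+\Omega_0(\beta)$. Adding the two versions of (7) gives

$$
\sum_iB_i\le(\lambda'-\lambda)\big(\Omega(\beta)-\Omega(\beta')\big).
$$

Optimality of $\beta$ also gives $\lambda(\Omega(\beta)-\Omega(\beta'))\le L(\beta')-L(\beta)$. Hence

$$
\sum_iB_i\le(\lambda'/\lambda-1)\big(L(\beta')-L(\beta)\big).
$$

The right side telescopes along a geometric grid. Comparison with the zero vector shows that $0\le L\le\sum_i\ell(y_i,0)$ at every minimizer, which proves the bound. Continuity follows from the case $m=1$. $\square$

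## B. Proofs of the Coverage Bounds

### B.1 Proof of Lemma 3

The threshold in (3) exists by continuity. Consider two score vectors with corresponding thresholds, and let $\Delta$ denote their differences. Since clipping is nondecreasing and 1-Lipschitz, and since $\sum_i\Delta a_i=0$,

$$
\varepsilon\|\Delta a\|_2^2\le\sum_i\Delta a_i(\Delta E_i-\Delta\vartheta)=\sum_i\Delta a_i\,\Delta E_i\le\|\Delta a\|_2\|\Delta E\|_2 .
$$

This proves uniqueness and the Lipschitz bound.

Let $Q$ be the $(1-\alpha)$-quantile of the $N$ scores. At most $\alpha N$ scores exceed $Q$, and more than $\alpha N$ are at least $Q$.

Suppose that $E_N>Q+\varepsilon$ and $a_N<1$. Then $\vartheta>Q$, so only scores above $Q$ receive positive weight. One of these weights is below one, giving the contradiction $\sum_ia_i<\alpha N$.

Suppose instead that $E_N\le Q-\varepsilon$ and $a_N>0$. Then $\vartheta<Q-\varepsilon$, so every score at least $Q$ receives weight one. This gives the contradiction $\sum_ia_i>\alpha N$. $\square$

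### B.2 Proof of Lemma 4

Suppress $\lambda$ and let $U=[n+2]$. Define

$$
\bar a_i=a_i(U)-\alpha,\qquad D_{ij}=a_i(U\setminus j)-a_i(U)\quad(i\ne j).
$$

Given $\mathcal D_n$, observations $n+1$ and $n+2$ are independent test points. Exchangeability therefore gives

$$
\mathbb E\,T^2=\frac1{N(N+1)}\,\mathbb E\sum_{i\ne j}(\bar a_i+D_{ij})(\bar a_j+D_{ji}).\tag{8}
$$

The constraint in (3) implies

$$
\sum_i\bar a_i=0,\qquad\sum_{i:\,i\ne j}D_{ij}=\alpha N-\big(\alpha(N+1)-a_j(U)\big)=\bar a_j .
$$

The sum in (8) thus equals

$$
-\sum_j\bar a_j^2+2\sum_j\bar a_j^2+\sum_{i\ne j}D_{ij}D_{ji}\ \le\ \sum_j\bar a_j^2+\sum_{i\ne j}D_{ij}^2.\tag{9}
$$

Fix $j$, and apply (3) to the $N$ scores $(E_i(U))_{i\ne j}$, obtaining a vector $\tilde a$. The vectors $\tilde a$ and $(a_i(U))_{i\ne j}$ use the same scores with different thresholds. Their coordinate differences have a common sign and sum to $\bar a_j$, so their Euclidean distance is at most $|\bar a_j|$.

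Lemmas 1 and 3 bound the distance from $\tilde a$ to $a(U\setminus j)$. Combining the two bounds gives

$$
\sum_{i:\,i\ne j}D_{ij}^2\le2\bar a_j^2+\frac2{\varepsilon^2}\,\ell\big(y_j,x_j^\top\hat\beta_{U\setminus j}\big).
$$

The variable $a_j(U)$ lies in $[0,1]$ and has mean $\alpha$, so $\mathbb E\bar a_j^2\le1/4$. Equations (8) and (9) now yield

$$
\mathbb E\,T^2\le\frac{3/4+2R/\varepsilon^2}{N}\le\frac{3R}{n\varepsilon^2}.\qquad\square
$$

### B.3 Proof of Theorem 1

Consider one path. Divide its range into $m$ geometric steps of logarithmic length $w\le\Lambda/m$, and write $T_k=T(\lambda_k)$. Jensen's inequality, exchangeability, and Lemmas 2 and 3 give

$$
\sum_{k=1}^m\mathbb E(T_k-T_{k-1})^2\le\frac1N\sum_{k=1}^m\mathbb E\|a([N],\lambda_k)-a([N],\lambda_{k-1})\|_2^2\le\frac{(e^w-1)R}{\varepsilon^2}.
$$

Let $V=3R/(n\varepsilon^2)$. We have the pointwise bound

$$
\max_kT_k^2\le T_0^2+\sum_{k=1}^m|T_k-T_{k-1}|\,|T_k+T_{k-1}| .
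$$

The Cauchy–Schwarz inequality and Lemma 4 then give

$$
\mathbb E\max_kT_k^2\le V+\sqrt{\frac{(e^w-1)R}{\varepsilon^2}}\,\sqrt{4mV}.
$$

The function $T$ is continuous, by Lemmas 2 and 3 and dominated convergence. Letting $m$ increase through powers of two, we obtain

$$
\mathbb E\sup_\lambda T(\lambda)^2\le\frac R{\varepsilon^2}\Big(\frac3n+2\sqrt{\frac{3\Lambda}n}\Big).
$$

Take $\xi$ to be the supremum of $|T|$ over all $K$ paths. Summing the last bound over the paths controls $\mathbb E\xi^2$. Lemma 3 gives the two coverage inequalities. $\square$

### B.4 Proof of Corollary 1

Set $\varepsilon=(\Lambda/n)^{1/8}$, so that $\varepsilon n\ge1$. By enlarging the constant in the conclusion, we may assume that $\varepsilon<\min\{\sqrt R,\alpha/4,(1-\alpha)/4\}$. All fits below use $\hat\lambda$.

Let $G$ be the event that at most $\varepsilon n$ training scores move by more than $\varepsilon$ when the test point is added. Lemma 1 is deterministic and so applies at $\hat\lambda$. By Markov's inequality, $\mathbb P(G^c)\le R/(n\varepsilon^3)$.

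Let $q_\gamma$ be the $\gamma$-quantile of the scores fitted on $\mathcal D_n$, and $Q_\gamma$ that of the augmented scores. On $G$, fewer than $(\gamma+\varepsilon)n+1$ augmented scores are below $q_\gamma-\varepsilon$. At least $(\gamma-\varepsilon)n$ are at most $q_\gamma+\varepsilon$. Therefore

$$
Q_{\gamma+2\varepsilon}\ge q_\gamma-\varepsilon,\qquad Q_{\gamma-2\varepsilon}\le q_\gamma+\varepsilon .
$$

We use this twice, on the event $G$.

- With $\gamma=1-\alpha-2\varepsilon$, the inequality $E_N>Q_{1-\alpha}$ implies either $E_N>Q_{1-\alpha-4\varepsilon}+\varepsilon$ or $E_N\in(q_\gamma-\varepsilon,q_\gamma+2\varepsilon]$.
- With $\gamma=1-\alpha+2\varepsilon$, the inequality $E_N>Q_{1-\alpha+4\varepsilon}-\varepsilon$ implies either $E_N>Q_{1-\alpha}$ or $E_N\in(q_\gamma-2\varepsilon,q_\gamma+\varepsilon]$.

Both intervals are determined by $\mathcal D_n$, and each has conditional probability at most $3M\varepsilon$. Applying Theorem 1 at levels $\alpha\pm4\varepsilon$ gives

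$$
\mathbb E|\operatorname{err}_0(\hat\lambda)-\alpha|\le(4+3M)\varepsilon+\frac R{n\varepsilon^3}+\frac{6\sqrt R}{\varepsilon}\Big(\frac\Lambda n\Big)^{1/4}\le C\varepsilon .
$$

To verify the example, compare the fits at two test labels, and let $r$ be the signed test residual. Adding their optimality conditions gives $\rho\|\Delta\beta\|_2^2\le\Delta r\,x_N^\top\Delta\beta$. Since $\Delta z=\Delta r+x_N^\top\Delta\beta$, it follows that

$$
|\Delta z|\le(1+\|x_N\|_2^2/\rho)\,|\Delta r| .
$$

The labels for which $|r|$ lies in a given interval of length $b$ therefore have measure at most $2b(1+\|x_N\|_2^2/\rho)$. Averaging over $x_N$ gives the stated value of $M$. $\square$

## C. Proof of Theorem 2

All constants in this appendix, including those in $O(\cdot)$, depend only on $\delta$. By taking $c_1$ small, we may assume that $n$ is sufficiently large and that $K\le n$. When $d=1$, omit every quantity associated with type $2$ and set $\rho=0$.

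### C.1 Labels and Parameter Grid

Each observation has a symbol $w=(t,\iota)$. Its *type* $t\in\{0,\dots,d\}$ has probabilities

$$
\pi_t=\delta/8\quad(t\ge1),\qquad\pi_0=1-d\delta/8 .
$$

Its *identifier* $\iota$ is independent of $t$ and uniform on $[Kn^3]$. For a set $S$ of symbols, define

$$
H(S)=\sum_{w\in S}\iota(w)\pmod K .
$$

Set

$$
\bar F=\frac{8n}{\delta K},\qquad h=\frac{10^{-3}}{\sqrt{\bar F}},\qquad\varepsilon=\frac h4 .
$$

Then $1\le\bar F\le\alpha n$, and $\varepsilon=c_2\sqrt{K/n}$ for a constant $c_2$. The label is $y=\mu_t+\zeta$, where $(\mu_0,\mu_1,\mu_2)=(3,2,3)$ and $\zeta$ is independent and uniform on $[-\varepsilon,\varepsilon]$.

Let $(v_0,v_1,v_2)=(2,1,1)$ and $W=\sum_t\pi_tv_t\in[7/4,2]$. The equation

$$
\sum_{t=0}^d\pi_tv_tg_t^2=W\tag{10}
$$

defines a $d$-dimensional ellipsoid through $(1,\dots,1)$. For $g$ near that point on the ellipsoid, define the scalars

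$$
\theta=\frac3{g_0}-\frac2{g_1},\qquad\beta=\frac4{g_1}-\frac3{g_0},\qquad b=3-\frac{2g_2}{g_1}.
$$

Direct substitution gives

$$
\tau_t:=\mu_t-\beta g_t-b\,\mathbf 1\{t=2\}=\theta v_tg_t.\tag{11}
$$

Fix a neighborhood $\mathcal G$ of $(1,\dots,1)$ in the ellipsoid on which $g_t,\theta,\beta,b$ and $\tau_t/v_t$ all lie in $[0.995,1.005]$. With $\kappa=4/\pi_2$, associate to $g$ the parameters

$$
\lambda=n\theta W,\qquad\rho=\frac{n\kappa\theta(4g_2-W)}b .
$$

We have $\lambda\in[3n/2,5n/2]$ and, for $d=2$, $0<\rho=O(n)$. By (10) and (11),

$$
\sum_t\pi_t\tau_tg_t=\frac\lambda n,\qquad\pi_2\tau_2=\frac\lambda{n\kappa}+\frac{\rho b}{n\kappa^2}.\tag{12}
$$

Choose points $g^k\in\mathcal G$, indexed by $k\in\mathbb Z_K$, at pairwise distances at least $C_3/\sqrt n$. The constant $C_3$ is fixed in Section C.3. Since $\mathcal G$ has dimension $d$, this is possible when $K\le c_1n^{d/2}$ and $c_1$ is small. The associated parameters $(\lambda_k,\rho_k)$ form the grid.

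### C.2 Features

Every feature is a function of the symbol. There is a feature $f_{S,k}$ for each $k\in\mathbb Z_K$ and each set $S$ of $n-1$ or $n+1$ symbols.

**Sets of size $n+1$.** Let $S_0$ be the elements of $S$ of type $0$. Define the *flagged set*

$$
F_{S,k}=\{w\in S_0:\ H(S\setminus w)=k\}.
$$

If $1\le|F_{S,k}|\le\bar F$, put

$$
e_{S,k}=h\Big(\mathbf 1_{F_{S,k}}-\frac{|F_{S,k}|}{|S_0|}\mathbf 1_{S_0}\Big).
$$

Otherwise put $e_{S,k}=0$. In both cases $e_{S,k}$ is supported on $S_0$, and

$$
\sum_we_{S,k}(w)=0,\qquad\|e_{S,k}\|_\infty\le h,\qquad\|e_{S,k}\|_1\le2h\bar F,\qquad\|e_{S,k}\|_2\le1.\tag{13}
$$

The feature is $f_{S,k}(w)=g^k_{t(w)}\mathbf 1_S(w)-e_{S,k}(w)$.

**Sets of size $n-1$.** Put $e_{S,k}=0$ and

$$
f_{S,k}(w)=\begin{cases}\big(1+\frac1{2Wn}\big)g^k_{t(w)},&w\in S,\\[2pt]\frac14\,\mathbf 1\{H(S\cup w)=k\},&w\notin S.\end{cases}
$$

For $d=1$, these are all the features. For $d=2$, include $n^2$ copies of each, together with one additional feature $\kappa\chi$, where $\chi(w)=\mathbf 1\{t(w)=2\}$.

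The features are nonnegative and bounded by $32/\delta$. They determine the symbol, so item 1 of the theorem holds.

For a fit on $n+1$ observations, comparison with zero in (6) gives $\lambda\|\hat\beta\|_1\le8(n+1)$. When $\lambda\ge3n/2$, all predictions are therefore bounded by a constant. This proves item 2.

### C.3 Exact Solution of the Optimization Problem

Let $G$ be the event that, among the $N$ observations:

- the symbols are distinct;
- the number of observations of each type $t$ is within $C_1\sqrt n$ of $n\pi_t$;
- the sum of the noise variables of each type is at most $C_1\sqrt n$ in absolute value.

A union bound and Chebyshev's inequality give $\mathbb P(G^c)\le\delta/2$ for a suitable $C_1$. On $G$, we identify observations with their symbols.

**Lemma 5.** On $G$, let $U$ be the whole sample or any subset of size $n-1$. For each $k$, the solution of (6) on $U$ at $(\lambda_k,\rho_k)$ is unique. Its prediction function is

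$$
\tilde\beta f_{U,k}+\tilde b\chi,\qquad\tilde\beta,\tilde b\in[0.99,1.01].
$$

Its residuals on $U$ have the form

$$
r(w)=\tilde\tau_{t(w)}+\zeta(w)+\tilde\beta e_{U,k}(w),\qquad\tilde\tau_t/v_t\in[0.99,1.01].\tag{14}
$$

*Proof.* Inner products are sums over $U$. The quantities $\theta,\beta,b,\tau_t$ are those associated with $g^k$.

**Active features.** With $r=y-\tilde\beta f_{U,k}-\tilde b\chi$, define $(\tilde\beta,\tilde b)$ by

$$
\langle r,f_{U,k}\rangle=\lambda_k+\frac{\rho_k\tilde\beta}{n^2},\qquad\langle r,\chi\rangle=\frac{\lambda_k}\kappa+\frac{\rho_k\tilde b}{\kappa^2}.\tag{15}
$$

For positive $\tilde\beta$ and $\tilde b$, these are the optimality conditions of the proposed active features. When $d=2$, each copy of $f_{U,k}$ has coefficient $\tilde\beta/n^2$, and $\kappa\chi$ has coefficient $\tilde b/\kappa$.

Divide (15) by $n$. By the definition of $G$ and by (13), the coefficients of this linear system are within $O(n^{-1/2})$ of those of (12), viewed as a system in $(\beta,b)$. The matrix of the latter dominates the Gram matrix of $g^k$ and $\chi$ in $L^2(\pi)$. Its smallest eigenvalue is therefore bounded below, uniformly on $\mathcal G$.

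It follows that $(\tilde\beta,\tilde b)=(\beta,b)+O(n^{-1/2})$. This proves the claimed ranges and (14), with $\tilde\tau_t=\tau_t+O(n^{-1/2})$. In particular, on $U$,

$$
r\ge0.98,\qquad|r-\tilde\tau_t|\le2h.\tag{16}
$$

**Comparison of grid points.** Let $u_t$ be the sum of the residuals of type $t$. By (11), (13) and (14), the vector $u$ is within $C_2\sqrt n$ of $(n\theta\pi_tv_tg^k_t)_t$. The constant $C_2$ does not depend on $C_3$.

Since $g^k$ and $g^l$ both satisfy (10),

$$
u^\top(g^k-g^l)\ge\frac{n\theta}2\sum_t\pi_tv_t(g^k_t-g^l_t)^2-C_2\sqrt n\,\|g^k-g^l\|_2 .
$$

Choose $C_3$ large enough that the right side is at least $1$ whenever $l\ne k$. Put

$$
A=u^\top g^k=n\theta W+O(\sqrt n),\qquad B=\frac A{2Wn}\in[0.49,0.51].
$$

**Inactive features.** Consider any feature $f_{S,l}$ and let $m=|U\setminus S|$. Then $|S\setminus U|\le m+2$. Since $e_{S,l}$ sums to zero and is supported on type $0$, equations (13) and (16) give

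$$
|\langle r,e_{S,l}\rangle|\le\tilde\tau_0h(m+2)+4h^2\bar F\le0.01(m+1).
$$

At a point of $U\setminus S$, the feature is at most $1/4$. Relative to the value $g^l_t$, each such point lowers the correlation by at least $0.98(0.995-0.25)>0.7$. Therefore

$$
\langle r,f_{S,l}\rangle\le A+B\,\mathbf 1\{|S|=n-1\}-\mathbf 1\{l\ne k\}-0.69m+0.01 .
$$

For the active feature, we have

$$
\langle r,f_{U,k}\rangle\ge A+B\,\mathbf 1\{|U|=n-1\}-0.01 .
$$

If $(S,l)\ne(U,k)$, there are three cases.

- If $|S|=|U|$, then $l\ne k$ or $m\ge1$. The gap between the two correlations is at least $0.67$.
- If $|U|=n+1$ and $|S|=n-1$, then $m\ge2$. The gap is at least $1.38-0.51-0.02=0.85$.
- If $|U|=n-1$ and $|S|=n+1$, the gap is at least $B-0.02\ge0.47$.

By (15), the active correlation equals $\lambda_k+O(1/n)$. All correlations are nonnegative, because the features and residuals are nonnegative. Every inactive correlation thus lies in $[0,\lambda_k)$, and all the optimality conditions hold.

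For $d=2$, uniqueness follows from strict convexity. For $d=1$, all Lasso solutions have the same residuals. The strict inequalities force every solution to use only $f_{U,k}$, which determines its coefficient. $\square$

### C.4 The Choice Made by Cross-Validation

Work on $G$, and let $D$ be the set of training symbols. Apply Lemma 5 to $U=D\setminus w_j$. At grid point $k$, the leave-one-out residual of observation $j$ is

$$
y_j-\tilde b\,\chi(w_j)-\frac{\tilde\beta}4\,\mathbf 1\{H(D)=k\}.
$$

For every $k$, the first two terms together are within $0.02$ of $\mu_{t(w_j)}-\chi(w_j)$, which is at least $2$. Also $\tilde\beta/4\in[0.24,0.26]$.

Every leave-one-out residual is therefore strictly smaller in absolute value at $k=H(D)$ than at any other grid point. Cross-validation selects

$$
\hat k=H(D).
$$

### C.5 Coverage

Let $U=D\cup w_N$. The flagged set at the selected parameter is

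$$
F=F_{U,\hat k}=\{w\in U_0:\ \iota(w)\equiv\iota(w_N)\pmod K\}.
$$

It contains the test point whenever that point has type $0$, which happens with probability at least $1-\delta/4$.

The expected number of observations whose identifier is congruent to $\iota(w_N)$ is $1+n/K\le2n/K$. By Markov's inequality, this number is at most $\bar F$ with probability at least $1-\delta/4$.

These two events and $G$ hold together with probability at least $1-\delta$. On their intersection, apply Lemma 5 to $U$ and $\hat k$, and set

$$
\bar r=\tilde\tau_0-\tilde\beta h\frac{|F|}{|U_0|}\ge1.97 .
$$

By (14), every unflagged residual is positive and at most $\bar r+\varepsilon$. There are at least $N-\bar F\ge(1-\alpha)N$ such residuals, so $Q_{1-\alpha}\le\bar r+\varepsilon$.

Since $h=4\varepsilon$, the test score satisfies

$$
E_N\ge\bar r+0.99h-\varepsilon>\bar r+2\varepsilon\ge Q_{1-\alpha}+\varepsilon .
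$$

Thus $y_{n+1}\notin\Gamma_\varepsilon$ with probability at least $1-\delta$. This proves item 3. $\square$

## D. Proof of Proposition 1

Let $t_k=\log\lambda_k$, and let $I$ be the search cube. The residual vector on the $N$ observations is

$$
r(t)=\Big(\mathrm{Id}+\sum_{k=1}^de^{-t_k}X_{G_k}X_{G_k}^\top\Big)^{-1}y,
$$

where $X_{G_k}$ contains the design columns of group $G_k$.

For complex $t$ with $|\operatorname{Im}t_k|<\pi/2$ for all $k$, the matrix being inverted has Hermitian part at least $\mathrm{Id}$. Hence $r$ is holomorphic there and $\|r(t)\|_2\le\|y\|_2$.

Let $L_i=\sup_{t\in I}\|\nabla r_i(t)\|_2$. Cauchy's estimates bound $L_i^2$ by a constant times the integral of $|r_i|^2$ over the complex neighborhood of $I$ of radius one. Summing over $i$ gives $\sum_iL_i^2\le C(d,\Lambda)\|y\|_2^2$. By exchangeability, $\mathbb EL_i^2\le2C(d,\Lambda)R$.

We may assume that $\varepsilon\le\sqrt R$. Fix $\eta\in(0,1-\alpha)$ and a finite $w$-net of $I$. By Markov's inequality, outside an event of probability $O(w^2/\eta)$, we have $wL_N\le\varepsilon/3$, and at most $\eta N$ indices have $wL_i>\varepsilon/3$.

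Outside that event, move the selected parameter to its nearest net point. The test score decreases by at most $\varepsilon/3$. The new $(1-\alpha-\eta)$-quantile exceeds the old $(1-\alpha)$-quantile by at most $\varepsilon/3$. Miscoverage at level $\alpha$ with margin $\varepsilon$ therefore implies miscoverage at the net point, at level $\alpha+\eta$ with margin $\varepsilon/3$.

The size of the net does not depend on $n$, so (5) yields

$$
\limsup_{n\to\infty}\ \mathbb P\big(y_{n+1}\notin\Gamma_\varepsilon(\hat\lambda)\big)\le\alpha+\eta+O(w^2/\eta).
$$

Letting $w\to0$ and then $\eta\to0$ completes the proof. $\square$
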